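# Switching in Bursts: Online Learning with Constraints of Every Window Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from $N$ experts over $T$ steps, when a constraint is imposed on every window of $\tau$ steps. The opponent is oblivious, the rewards of all experts are observed, and each expert satisfies the constraints. Existing analyses charge $\tau$ violations to every switch between experts, which gives $O(\tau\sqrt{T\ln N})$ violations at the optimal regret $O(\sqrt{T\ln N})$. We give a learner that keeps the optimal order of regret and has $O(\sqrt{\tau T\ln N\ln\tau})$ expected violations, for all $\tau\ge2$ at once. It never observes the costs. We also prove a lower bound. When $\tau$ and $T/\ln N$ exceed a constant and $\tau\le T/2$, this rate, capped at $T$, is the best possible at that order of regret. This holds even for learners that know the costs in advance and may take a zero-cost action.

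## Introduction

Prediction with expert advice (Cesa-Bianchi & Lugosi 2006) lets an agent combine policies without modeling its environment. In applications such as power management, the agent must also keep a moving average of its costs below a limit. Kveton *et al.* (2008a; 2008b) observed that switching between policies can break such a constraint even if each policy respects it. They bounded the damage by $U\tau$, where $U$ is the number of switches and $\tau$ is the window length, and designed a lazy learner that keeps $U$ small.

This approach has a limit. Optimal regret requires on the order of $\sqrt T$ switches, so the bound $U\tau$ becomes vacuous once $\tau$ reaches $\sqrt T$. The experiments of Kveton *et al.* (2008a) lie in this regime, and their a priori bounds there are 85 and 130 percent of all constraints.

We determine how far the bound can be improved. Switches that are close in time spoil the same windows, so a learner may switch often as long as it does so in bursts. We make two contributions, both for an oblivious opponent and in expectation. First, we construct a learner with optimal regret whose switches cluster on every time scale. It replaces the factor $\tau$ by $\sqrt{\tau\ln\tau}$ without knowing $\tau$. Second, we give a family of examples that matches this bound, including the logarithm, in the range stated in Corollary 1.

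We begin with the model and earlier results. We then show why the standard low-switching learners fail, and analyze the new learner. The lower bound and some open questions come last.

## Online constrained optimization

Before play starts, an opponent fixes reward and cost functions $r_t,c_t$ with values in $[0,1]$, and the actions recommended by $N\ge2$ experts. At step $t\le T$, the learner takes a possibly random action $\theta_t$ and then observes $r_t$ and $c_t$. We write $r_t(j)$ for the reward of expert $j$. For a window length $\tau\ge2$, let $I_t=\{\max(1,t-\tau+1),\dots,t\}$. The constraint at step $t$ is

$$g_t=\frac1{|I_t|}\sum_{s\in I_t}c_s(\theta_s)\le c_0 .$$

A learner is judged by its regret and its expected number of violations:

$$\mathrm{Reg}=\max_j\sum_{t=1}^T r_t(j)-\mathbb E\sum_{t=1}^T r_t(\theta_t),\qquad V=\sum_{t=1}^T\Pr[g_t>c_0].$$

Some domains offer an action $\theta^0$ with zero cost and zero reward. Playing it to protect a constraint is called *arbitration*. Our learner does not need it, and our lower bound allows it.

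Suppose that the learner follows an expert $e_t$ at each step. We call the window $I_t$ *mixed* if more than one expert is followed in it, and denote the expected number of mixed windows by $M_\tau$. Throughout,

$$H=\ln N,\qquad S=\sqrt{\tau TH},$$

and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless we say otherwise.

## Existing work

In this section, the experts are assumed to satisfy every constraint.

The lazy learner of Kveton *et al.* (2008a) may switch once in $B$ steps. It has regret $O(\sqrt{BTH})$ and at most $\tau T/B$ violations. Learners designed for switching costs do better (Kalai & Vempala 2005; Geulen, Vöcking, & Winkler 2010; Devroye, Lugosi, & Neu 2013). For any $R\ge\sqrt{TH}$, regret $O(R)$ is attainable with $O(TH/R)$ expected switches, and this number is essentially optimal (Altschuler & Talwar 2018). The resulting bound $V=O(\tau TH/R)$ is the best earlier one that we know of for regret below $S$.

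| Learner | Order of regret | Order of violations |
|---|---|---|
| Lazy | $\sqrt{BTH}$ | $\tau T/B$ |
| Low-switching, tuned for regret | $\sqrt{TH}$ | $\tau\sqrt{TH}$ |
| Low-switching, tuned for $\tau$ | $\sqrt{\tau TH}$ | $\sqrt{\tau TH}$ |
| This paper, all $\tau$ at once | $\sqrt{TH}$ | $\sqrt{\tau TH\ln\tau}$ |

Blum and Shao (2020) limit switching to control a secondary loss, and prove a lower bound for learners that depend only on cumulative losses. Example 1 below uses a similar restriction. Recent work on window constraints treats convex decisions with cumulative violation (Abdullah *et al.* 2026) and stochastic linear bandits (Hosseini, Abbasi-Yadkori, & Vakili 2026).

Several of our ingredients are known. Reusing one random perturbation at every step is due to Kalai and Vempala (2005). Counting recent rewards twice resembles optimistic updates (Rakhlin & Sridharan 2013). That a trader can profit from a path that moves too steadily is a theme of game-theoretic probability (Vovk 2008). Our lower bound repeats a spend-or-save dilemma of the kind used by Mannor and Tsitsiklis (2006), and labels experts by bit strings in a standard way (Ben-David, Pál, & Shalev-Shwartz 2009).

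## Learning for every window length

### An illustrative example

A sharper analysis of the standard low-switching learners cannot give our result. Consider two experts and a learner that ignores costs. Suppose that its probability of following expert 1 depends only on the time and on the *lead*, which is the difference between the cumulative rewards of experts 1 and 2. This covers exponential weights and following the perturbed leader, however their choices are coupled across time.

**Example 1.** *Let $0<c_0<1$, and let such a learner guarantee regret at most $R\ge1$. Put $\nu=\lceil4R\rceil$ and assume $T\ge4\nu+\tau$. Then $V=\Omega(\min\{T,\tau T/R\})$ on some instance in which neither expert violates a constraint.*

To see this, give a unit reward to one expert per step, so that the lead moves from $0$ to $\nu$, then to $-\nu$, and back to $0$. Follow this cycle by $\tau$ steps without rewards, and repeat.

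In the first quarter of a cycle, the learner has the same probabilities as if no other step carried a reward. Its regret guarantee therefore makes it follow expert 1 with probability at least $3/4$ at some step of this quarter. The same holds for expert 2 in the third quarter. So each cycle contains a switch with probability at least $1/2$, and $M_\tau\ge\frac{\tau-1}2\lfloor T/(4\nu+\tau)\rfloor$.

For the costs, draw $\Delta_t$ independently and uniformly from $[-1,1]$. Define $\beta_t$ recursively by $\sum_{s\in I_t}\beta_s=-(\sum_{s\in I_t}\Delta_s)^+$. Experts 1 and 2 cost $c_0+\kappa(\beta_t+\Delta_t)$ and $c_0+\kappa\beta_t$, where $\kappa>0$ is small enough to keep all costs in $[0,1]$. Let $X_j$ be the sum of $\Delta_s$ over the steps of a window at which expert $j$ is followed. The total cost of the window exceeds its limit by $\kappa\min\{X_1,-X_2\}$. This is never positive for a single expert, and it is positive with probability $1/4$ for a mixed window. Hence $V\ge M_\tau/4$ for some choice of the costs.

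### Anchored learning

The opponent in Example 1 forces switches by moving the lead steadily. A learner can profit from steady movement, and use the profit to pay for a smaller learning rate.

Our learner keeps a score $y_j$ for each expert, together with *anchors* $a_{jk}$, which are past values of that score. It uses weights $\exp(y_j+(y_j-a_{jk}))$, and so places an extra bet on the movement since the anchor. If scores stay near their anchors, the weights hardly change and the learner is unlikely to switch. If a score moves a distance $\varepsilon_k$, the extra bet has paid off. The learner then records a credit and resets the anchor. Weights $\alpha_k$ track which distances $\varepsilon_k$ are profitable.

The learner has one parameter $R$, with $\sqrt{TH}\le R\le T/4$. Its scales are $\varepsilon_k=2^kR/T$, for all integers $k\ge0$ with $\varepsilon_k\le1/4$. Initially $\eta=H/R$, the probability vector $\alpha$ is proportional to $2^{-k}$, and all scores, anchors and the credit $G$ are zero. Independent standard exponential variables $Z_1,\dots,Z_N$ are drawn once.

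> **Inputs:** the state $(y,a,\alpha,G,\eta)$, the variables $Z_j$, and the rewards $r_t$, which are revealed after line 1.
>
> **Algorithm:**
>
> 1. Let $w(j)=\sum_k\alpha_k\exp(2y_j-a_{jk})$ and $p=w/\sum_jw(j)$. Follow $e_t=\arg\min_jZ_j/w(j)$.
> 2. Add $\eta\,(r_t(j)-\sum_ip(i)r_t(i))$ to each $y_j$. Let $Y=\sum_je^{y_j}$ and $q(j)=e^{y_j}/Y$.
> 3. For all $j,k$: if $|y_j-a_{jk}|\ge\varepsilon_k$, set $d_{jk}=|y_j-a_{jk}|$ and then $a_{jk}=y_j$. Otherwise set $d_{jk}=0$.
> 4. Let $\gamma_k=\frac13\sum_jq(j)d_{jk}^2$ and $\gamma=\sum_k\alpha_k\gamma_k$. Multiply each $\alpha_k$ by $(1+\gamma_k)/(1+\gamma)$, and add $\ln(1+\gamma)$ to $G$.
> 5. If $G\ge3H$, start a new phase: halve $\eta$, and set $y$, $a$ and $G$ to zero. Keep $\alpha$.
>
> **Outputs:** the expert $e_t$ and the new state.

*Figure 1: One step of the anchored learner. It takes $O(N\ln T)$ arithmetic operations.*

We use the same assumption on the experts as Kveton *et al.* (2008a).

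**Assumption 1.** *No expert violates more than $x$ constraints.*

**Proposition 1.** *Let $\sqrt{TH}\le R\le T/4$. On every reward sequence fixed in advance, the anchored learner has $\mathrm{Reg}\le\frac32R$. For every $\tau\ge2$, it satisfies $M_\tau=O(\tau TH/R)$, and*

$$M_\tau=O\Big(S\sqrt{\ln(2S/R)}\Big)\quad\text{whenever }S\ge R.$$

*Under Assumption 1, $V\le Nx+M_\tau$.*

**Proof:** If a violated window is not mixed, then the expert followed in it violates it too. This gives the last claim.

The state of the learner does not depend on $Z$, so $e_t$ has distribution $p$. The range of $R$ gives $\eta\le\varepsilon_0$ and $\eta^2T\le H$. At the start of a step and after line 3, we have $|y_j-a_{jk}|<\varepsilon_k\le1/4$. After line 2, this distance is at most $1/2$. Thus $d_{jk}\le1/2$ and $\gamma_k,\gamma\le1/12$. We number the phases from zero, so that phase $\ell$ has $\eta=2^{-\ell}H/R$.

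*Step 1: the regret.* Define

$$F_k=\sum_je^{y_j}\cosh(y_j-a_{jk}),\qquad F=\sum_k\alpha_kF_k=\frac12\sum_jw(j)+\frac12\sum_{j,k}\alpha_ke^{a_{jk}}.$$

Hoeffding's lemma states that $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2/8}$ for $X\in[0,1]$. With $s=2\eta$, it shows that line 2 multiplies $\sum_jw(j)$, and hence $F$, by at most $e^{\eta^2/2}$.

Line 3 lowers $F_k$ to a value $F_k'\le Y\cosh(1/4)\le\frac32Y$, and

$$F_k-F_k'=Y\sum_jq(j)(\cosh d_{jk}-1)\ge\tfrac32Y\gamma_k\ge\gamma_kF_k'.$$

After line 4, the new value of $e^GF$ is $e^G\sum_k\alpha_k(1+\gamma_k)F_k'$, written with the old $G$ and $\alpha$. So lines 3 and 4 together do not increase $e^GF$.

Each phase starts with $e^GF=N$, and $F\ge e^{y_j}$ for every $j$. Therefore, before line 5,

$$y_j\le H+\eta^2T/2-G\le\tfrac32H-G.$$

The regret to expert $j$ within the phase is $y_j/\eta$. A completed phase $\ell$ has $G\ge3H$, so it contributes at most $-\frac32 2^\ell R$. If $\ell^*$ phases are completed, the unfinished one contributes at most $\frac32 2^{\ell^*}R$. The total is at most $\frac32R$.

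*Step 2: from weights to mixed windows.* For a positive vector $u$, let $\bar u$ be its normalization. Write $\mathrm{TV}$ for total variation distance. Let $w_t$ be the weights used at step $t$, and let $u_t$ be deterministic positive vectors with $|\ln(w_t(j)/u_t(j))|\le\delta$ for all $t,j$. We claim that

$$M_\tau\le2\delta T+2\tau P,\qquad\text{where }P=\sum_{t<T}\mathrm{TV}(\bar u_t,\bar u_{t+1}).\tag{1}$$

Fix a window $I$, and let $P_I$ be the part of $P$ that comes from consecutive steps inside $I$. Let $u^-(j)$ and $u^+(j)$ be the minimum and maximum of $\bar u_t(j)$ over $I$. Then $\sum_ju^-(j)\ge1-P_I$ and $\sum_ju^+(j)\le1+P_I$. The learner follows $j$ throughout $I$ if

$$\frac{Z_j}{e^{-\delta}u^-(j)}<\frac{Z_i}{e^{\delta}u^+(i)}\quad\text{for all }i\ne j.$$

This event has probability at least $e^{-2\delta}u^-(j)/\sum_iu^+(i)$. Summing over $j$, the window is unmixed with probability at least $e^{-2\delta}(1-P_I)/(1+P_I)$. So it is mixed with probability at most $2\delta+2P_I$. Each pair of consecutive steps lies in fewer than $\tau$ windows, which proves (1).

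*Step 3: the change in one step.* We will use vectors of the form $u(j)=\sum_k\alpha_ke^{f_{jk}}$. Consider a step that does not end a phase. Let $u',f'$ be the values at the next step, and let $\alpha$ keep its value from before line 4. Suppose that $f_{jk}$ and $f'_{jk}$ are within $3/2$ of the updated score $y_j$. Then $\|u\|_1\ge e^{-3/2}Y$, and

$$\|(1+\gamma)u'-u\|_1\le e^{3/2}Y\sum_{j,k}\alpha_kq(j)\big(\gamma_k+|f'_{jk}-f_{jk}|\big).$$

Positive vectors satisfy $\mathrm{TV}(\bar u,\bar v)\le\|u-v\|_1/\|u\|_1$. Hence

$$\mathrm{TV}(\bar u,\bar u')\le e^3\Big(\gamma+\sum_{j,k}\alpha_kq(j)\,|f'_{jk}-f_{jk}|\Big).\tag{2}$$

A step that ends a phase contributes at most 1 to $P$. Now fix an integer $L\ge0$ and a scale $m$. Both are used only in the analysis.

*Step 4: phases $\ell<L$.* In these phases we ignore movements smaller than $\varepsilon_m$, by taking

$$f_{jk}=2a_{jm}-a_{j,\max(k,m)}.$$

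At the start of a step, this differs from $2y_j-a_{jk}$ by at most $2\varepsilon_m$. So we may take $\delta=2\varepsilon_m$.

Old and new anchors are within $1/2$ of the updated score, so (2) applies. We have $|f'_{jk}-f_{jk}|\le2d_{jm}+\mathbf 1[k>m]\,d_{jk}$. For $k\ge m$, the number $d_{jk}$ is either zero or at least $\varepsilon_m$, and so $d_{jk}\le d_{jk}^2/\varepsilon_m$. Thus (2) is at most $e^3(6\gamma_m+4\gamma)/\varepsilon_m$.

The credit in a phase never exceeds $3H+1/12\le4H$. So $\sum\ln(1+\gamma)\le4LH$, where the sum is over all steps of these phases. The weight $\alpha_m$ starts above $2^{-m-1}$ and never exceeds 1. Line 4 therefore gives

$$\sum\ln(1+\gamma_m)\le4LH+(m+1)\ln2.$$

Since $z\le2\ln(1+z)$ on $[0,1]$, these phases contribute $O((L+m)H/\varepsilon_m)$ to $P$. This also covers the at most $L$ steps that end them.

*Step 5: phases $\ell\ge L$.* Here we take $u=w$, that is, $f_{jk}=2y_j-a_{jk}$. Both $f_{jk}$ and $f'_{jk}$ are within $1/2$ of the updated score, and they differ by at most $2\eta+d_{jk}$. Put $D=\sum_{j,k}\alpha_kq(j)d_{jk}$, and note that $\gamma\le D$. Then (2) is at most $2e^3(\eta+D)$.

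To bound the sum of $D$, consider

$$\Psi=\sum_{j,k}\alpha_k\,q(j)\,|y_j-a_{jk}|,$$

where $q$ is always computed from the current scores.

- Line 2 multiplies each $q(j)$ by at least $e^{-\eta}$, so it moves $q$ by at most $\eta$ in total variation. It also moves each score by at most $\eta$. Hence it raises $\Psi$ by at most $2\eta$.
- Line 3 lowers $\Psi$ by exactly $D$.
- Line 4 raises $\alpha_k$ by at most $\alpha_k\gamma_k$, and so raises $\Psi$ by at most $\gamma/4\le D/2$.

As $\Psi$ is nonnegative and starts each phase at zero, $\sum D\le4\sum\eta$ over the steps of each phase. A completed phase has $\sum\gamma\ge3H>1$, so the number of steps that end these phases is also at most $\sum D$. These phases therefore contribute $O(\sum\eta)=O(2^{-L}TH/R)$ to $P$.

*Step 6: choosing $L$ and $m$.* With $L=0$ we may take $\delta=0$, and (1) gives $M_\tau=O(\tau TH/R)$. In general, it gives

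$$M_\tau=O\Big(\varepsilon_mT+\frac{\tau(L+m)H}{\varepsilon_m}+\frac{S^2}{2^LR}\Big).\tag{3}$$

Suppose that $S\ge R$, and let $L=\lceil\log_2(2S/R)\rceil$. If $S\sqrt L>T/4$, the claim follows from $M_\tau\le T$. Otherwise $\varepsilon_0\le S\sqrt L/T\le1/4$, so some scale satisfies $S\sqrt L/(2T)<\varepsilon_m\le S\sqrt L/T$. For this scale, $2^m\le S\sqrt L/R$, and hence $m\le2L$. The three terms of (3) are then at most $S\sqrt L$, $6S\sqrt L$ and $S$. ∎

For $T\ge16H$, the choice $R=\sqrt{TH}$ gives

$$\mathrm{Reg}\le\tfrac32\sqrt{T\ln N},\qquad V\le Nx+O\big(\sqrt{\tau T\ln N\ln\tau}\big)\quad\text{for all }\tau\ge2.$$

The learner never looks at the constraints. The same bound therefore holds for any requirement at step $t$ that depends only on the actions in $I_t$, such as weighted averages of several costs. The horizon need not be known either. If we restart on doubling horizons $T_i$, restart $i$ adds at most $\min\{\tau,T_i\}\le\sqrt{\tau T_i}$ mixed windows, so both bounds change only by constant factors.

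Proposition 1 also applies to the model of Blum and Shao (2020). There, the sum of $c_t-c_0$ over any interval is at most $\sigma$ for every expert, and we take $\sigma$ to be a positive integer. Each maximal run of one expert adds at most $\min\{\text{length},\sigma\}$ to the learner's excess cost. Over all runs after the first, these terms add up to the number of mixed windows for $\tau=\sigma+1$. So the expected excess is at most $\sigma+M_{\sigma+1}$. For fixed $N$, their method bounds both the regret and the excess by $O(\sqrt{\sigma T})$. The anchored learner lowers the regret to $O(\sqrt T)$, loses a factor $O(\sqrt{\ln(\sigma+1)})$ in the excess, and does not need to know $\sigma$.

## Tightness of the bounds

The factor $\sqrt{\ln(2S/R)}$ in Proposition 1 comes from the number of phases. We now show that it is unavoidable. The opponent begins with small rewards and doubles them from stage to stage. Since the rewards might stop after any stage, the learner must keep its regret small in all of them. Profits from early stages are too small to cover the later ones.

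**Proposition 2.** *There is an absolute constant $c>0$ with the following property. Let $N,\tau\ge2$, $T\ge2\tau$, $0<c_0\le1/4$ and $0<R\le c\min\{T,S\}$. Suppose that a learner has regret at most $R$ on every instance that satisfies Assumption 1 with $x=0$. Then, on some such instance,*

$$V\ge c\min\Big\{T,\ S\sqrt{\ln(2S/R)}\Big\}.$$

*This holds even if the learner may play $\theta^0$ and knows $\tau$, the costs and the experts' actions in advance. The same lower bound holds for $c_0^{-1}\,\mathbb E\sum_t(g_t-c_0)^+$.*

**Proof:** We construct a random instance with two actions, $\theta^0$ and $\theta^1$.

*Step 1: one block.* Let $\mu=\lfloor(\tau+1)/3\rfloor$, so that $\mu\ge\tau/4$ and $\tau-2\mu+1\ge\mu$. A block has $2\tau$ steps. The first $\tau$ are idle, the next $\mu$ are *early*, the next $\mu$ are *late*, and the rest are idle. Idle steps have no rewards or costs.

On early and late steps, $\theta^1$ costs $c_0\tau/\mu\le1$. The block has an amplitude $\rho\le1$ and an independent fair bit $\omega\in\{0,1\}$. The reward of $\theta^1$ is $\rho/2$ on early steps and $\rho\omega$ on late steps.

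In each block, an expert plays $\theta^1$ either on exactly the early steps or on exactly the late steps. Its total cost in the block is $c_0\tau$. No window meets the non-idle steps of two blocks, so no expert violates a constraint. Early play earns $\rho\mu/2$, which we call the *baseline*. Late play earns the baseline plus or minus $\rho\mu/2$, with equal probability.

Suppose that the learner plays $\theta^1$ on $n_1$ early steps and $n_2$ late steps. Call $z=(n_1+n_2-\mu)^+$ its *overspend*. Since $n_1$ is independent of $\omega$, its expected reward is

$$\rho\,\mathbb E[n_1/2+\omega n_2]=\rho\,\mathbb E[\omega(n_1+n_2)]\le\rho\mu/2+\rho\,\mathbb Ez.\tag{4}$$

At least $\mu$ windows inside the block contain all of its early and late steps. If $z>0$, each of them has $g_t-c_0=c_0z/\mu$. Since $z\le\mu$, the block contains at least $z$ violations, and it adds at least $c_0z$ to $\sum_t(g_t-c_0)^+$. It therefore suffices to bound the expected total overspend from below.

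*Step 2: arranging the blocks.* Put

$$n=\lfloor T/(2\tau)\rfloor,\qquad h=\min\{n,\lfloor\log_2N\rfloor\},\qquad S'=\tau\sqrt{hn},\qquad c_1=1/23.$$

If $h=n$, then $S'\ge T/4$. Otherwise $h\ge H/2$ and $S'\ge S/4$. Let

$$L_0=\Big\lfloor\log_2\frac{c_1S'}{4R}\Big\rfloor,\qquad L=\min\{L_0,\lfloor n/h\rfloor\},\qquad b=\Big\lfloor\frac n{Lh}\Big\rfloor\ge\frac n{2Lh}.$$

Taking $c\le c_1/32$ ensures that $L_0\ge1$.

The instance has $L$ stages, each made of $h$ groups of $b$ blocks. Any remaining steps are idle. Stage $\ell\in\{1,\dots,L\}$ has amplitude $\rho_\ell=2^{\ell-L}$. Label the experts by strings in $\{0,1\}^h$, using every string at least once. In group $i$ of every stage, an expert plays late if its $i$th bit is 1, and early otherwise.

*Step 3: one inequality per stage.* Let $X_{ki}$ be the sum of the $b$ signs $2\omega-1$ in group $i$ of stage $k$. Khintchine's inequality gives $\mathbb E|X_{ki}|\ge\sqrt{b/2}$, and so $\mathbb EX_{ki}^+\ge\sqrt{b/8}$. After stage $\ell$, the expected lead of the best expert over the baseline is

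$$\frac\mu2\sum_{i=1}^h\mathbb E\Big(\sum_{k\le\ell}\rho_kX_{ki}\Big)^+\ \ge\ \frac\mu2\,h\rho_\ell\sqrt{b/8}\ \ge\ c_1\rho_\ell h\tau\sqrt b.$$

The first inequality uses Jensen's inequality to remove the earlier stages, which are independent and have mean zero.

Let $W_k$ be the expected overspend in stage $k$. By (4), the learner's expected lead over the baseline after stage $\ell$ is at most $\sum_{k\le\ell}\rho_kW_k$. Setting all later rewards to zero gives another valid instance, on which the learner behaves identically through stage $\ell$. Its regret guarantee on that instance, divided by $\rho_\ell$, yields

$$\sum_{k\le\ell}2^{k-\ell}W_k\ \ge\ c_1h\tau\sqrt b-2^{L-\ell}R.$$

*Step 4: summing over stages.* Adding these inequalities for $\ell=1,\dots,L$ gives

$$2\sum_kW_k\ \ge\ c_1Lh\tau\sqrt b-2^LR\ \ge\ c_1S'\sqrt{L/2}-c_1S'/4\ \ge\ \tfrac25c_1S'\sqrt L.$$

If $L=\lfloor n/h\rfloor$, then $S'\sqrt L\ge\tau n/\sqrt2\ge T/6$. Otherwise $1\le L=L_0<\lfloor n/h\rfloor$, so $h<n$ and $S'\ge S/4$. In that case

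$$L\ge\max\{1,\ \log_2(2S/R)-O(1)\}=\Omega(\ln(2S/R)).$$

For small enough $c$, both claimed bounds thus hold on average over the bits $\omega$. Each therefore holds for some fixed instance. ∎

Let $V^*(R)$ be the smallest worst-case value of $V$ among learners that guarantee regret at most $R$, over instances with $x=0$.

**Corollary 1.** *Let $N,\tau\ge2$, $T\ge2\tau$ and $0<c_0\le1/4$. With or without arbitration,*

$$V^*(R)=\Theta\Big(\min\Big\{T,\ S\sqrt{\ln(2S/R)}\Big\}\Big)\qquad\text{for }\ \tfrac32\sqrt{TH}\le R\le c\min\{T,S\}.$$

*With arbitration, $V^*(R)=0$ for $R\ge C\min\{T,S\}$, where $C$ is an absolute constant.*

**Proof:** The first claim combines Proposition 2 with Proposition 1 for the parameter $2R/3$.

For the second claim, always play $\theta^0$ if $S>T/4$. Otherwise run the anchored learner with the parameter $S$, and play $\theta^0$ whenever the current window is mixed. The steps of a window that are not arbitrated then all follow one expert, so no constraint is violated. The regret is at most $\frac32S+M_\tau=O(S)$. ∎

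The second claim also follows from earlier low-switching learners. We include it because it shows that the restriction on $R$ in Proposition 2 is necessary, up to a constant.

Now fix $A\ge3/2$ and take $R=A\sqrt{TH}$ in Corollary 1. Once $\tau$ and $T/H$ exceed a constant depending on $A$, we obtain

$$V^*=\Theta\big(\min\{T,\sqrt{\tau T\ln N\ln\tau}\}\big).$$

In this range, optimal regret is compatible with a vanishing fraction of violations exactly when $\tau\ln\tau\ln N=o(T)$. Counting switches requires $\tau^2\ln N=o(T)$. For $\tau=\sqrt T$ and fixed $N$, counting switches gives a linear bound, while the true rate is $T^{3/4}\sqrt{\ln T}$. Our constants are large, so we claim no numerical improvement on the power management traces themselves.

## Conclusions

Against an oblivious opponent, a learner can cluster its switches on all time scales without changing the order of its regret. In the range of Corollary 1, lowering the regret from order $\sqrt{\tau T\ln N}$ to order $\sqrt{T\ln N}$ raises the number of violations by a factor of order $\sqrt{\ln\tau}$, up to the cap $T$. Knowing the window and the costs, or being able to arbitrate, improves this by at most a constant.

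Two questions remain open. Our guarantees hold in expectation, and reusing one perturbation gives little concentration, so high-probability bounds would need further ideas. The learner also observes the rewards of all experts, and we do not know whether switches can be clustered at no cost under bandit feedback.

## References

Abdullah, M.; Iosifidis, G.; Elayoubi, S. E.; and Chahed, T. 2026. Constrained online convex optimization with memory and predictions. arXiv:2603.21375.

Altschuler, J., and Talwar, K. 2018. Online learning over a finite action set with limited switching. In *Conference on Learning Theory*, 1569–1573.

Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic online learning. In *Conference on Learning Theory*.

Blum, A., and Shao, H. 2020. Online learning with primary and secondary losses. arXiv:2010.14670.

Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

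Devroye, L.; Lugosi, G.; and Neu, G. 2013. Prediction by random-walk perturbation. arXiv:1302.5797.

Geulen, S.; Vöcking, B.; and Winkler, M. 2010. Regret minimization for online buffering problems using the weighted majority algorithm. In *Conference on Learning Theory*, 132–143.

Hosseini, S. M. H.; Abbasi-Yadkori, Y.; and Vakili, S. 2026. Linear bandits under exact sliding-window constraints. arXiv:2610.08745.

Kalai, A., and Vempala, S. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71:291–307.

Kveton, B.; Yu, J. Y.; Theocharous, G.; and Mannor, S. 2008a. A lazy approach to online learning with constraints. In *International Symposium on Artificial Intelligence and Mathematics*.

Kveton, B.; Yu, J. Y.; Theocharous, G.; and Mannor, S. 2008b. Online learning with expert advice and finite-horizon constraints. In *AAAI Conference on Artificial Intelligence*.

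Mannor, S., and Tsitsiklis, J. 2006. Online learning with constraints. In *Conference on Learning Theory*, 529–543.

Rakhlin, A., and Sridharan, K. 2013. Online learning with predictable sequences. In *Conference on Learning Theory*.

Vovk, V. 2008. Continuous-time trading and the emergence of volatility. *Electronic Communications in Probability* 13:319–324.
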